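# Minimax discriminant analysis of discretized curves via a semiparametric model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax excess risk for classifying curves that are Gaussian after an unknown increasing transformation at each time and are observed without noise on a regular grid. The two latent classes have a common unknown covariance, separation bounded away from zero, and Hölder paths, with a nondegenerate derivative when the Hölder exponent exceeds one. The discriminant functional is bounded in a weaker Hölder norm, and both exponents are known non-integers. A rank rule based on linear programming attains the rate. The rate shows when the unknown transformations cost at most logarithmic factors and when they cost a power of the sample size.

Keywords: Functional data, Linear programming, Minimax rate, Monotone transformation, Semiparametric discriminant analysis.

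## 1. Introduction

In many high dimensional classification problems the variables are the values of a curve on a fine grid. Neighbouring variables are then almost perfectly correlated, and the class may be revealed by a slope or a curvature. For Gaussian curves the problem is well understood. Delaigle & Hall (2012) describe when perfect classification is possible, and Gadat et al. (2020) and Wang et al. (2021) give minimax rates when it is not.

The transnormal model of Lin & Jeon (2003) requires normality only after an unknown monotone transformation of each variable. Jiang & Leng (2016) proved that a linear programming rule is consistent under this model in high dimensions, and closed by asking about curves observed on a grid. Their assumption of a well-conditioned correlation matrix necessarily fails for such data.

We answer their question in minimax form. Suppose that the latent curves have Hölder smoothness $H$ and that the discriminant functional is bounded in the Hölder norm of order $\gamma=H-\nu$, where $0<\gamma<H$ are non-integers. Under Assumptions 1 and 2 below, with order $n$ training curves and grid spacing $1/p$, the minimax excess risk is, up to powers of $\log n$,

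$$\Psi_{n,p}=n^{-\alpha}+k^{-2\nu},\qquad \alpha=\frac{2\nu+1}{2\nu+2},\qquad k=\min\big\{p,\ n^{1/(H\wedge1)},\ (np)^{1/(H+1)}\big\}.\tag{1}$$

If the transformations are known, the same formula holds with $k=p$.

### 1.1. A semiparametric model for curves

For non-integer $s>0$, let $\|f\|_s$ be the Hölder norm on $[0,1]$: the largest of $\|f^{(j)}\|_\infty$, $j\le\lfloor s\rfloor$, and the $(s-\lfloor s\rfloor)$-Hölder constant of $f^{(\lfloor s\rfloor)}$. On a subinterval $I$ we write $\|f\|_{s,I}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $L=\log n$.

Let $W$ be a centred Gaussian process on $[0,1]$ with covariance $\Gamma$ and $\Gamma(t,t)=1$. A curve $Z$ has the latent version $V(t)=h_t(Z(t))$, where

$$V\sim W\ \text{ in class X},\qquad V\sim W+\mu\ \text{ in class Y}.\tag{2}$$

Each $h_t$ is an increasing differentiable bijection of the real line. No relation is assumed between the $h_t$ at different times, so the observed curves need not be continuous. All of $h$, $\mu$ and $\Gamma$ are unknown. Curves are recorded on $T=\{j/p:0\le j\le p\}$, with $p\ge H+1$.

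### 1.2. Discriminant analysis through the model

Suppose $\mu(t)=E\{W(t)\ell(W)\}$ for a linear functional $\ell$. This is the functional form of $\mu=\Gamma\beta$. With equal priors, the Bayes rule for a fully observed curve chooses class Y when

$$f^*=\ell(V)-\Delta^2/2>0,\qquad \Delta^2=\operatorname{Var}\ell(W),$$

and its risk is $R=\Phi(-\Delta/2)$.

The difficulty is to evaluate $\ell(V)$ when $\ell$ involves derivatives. The usual estimate of $V(t)$ is the normal score of $Z(t)$, which jumps whenever $Z$ crosses a training curve. For $H>1$ we use the crossings as information. We fit smooth curves that have the observed order at every grid time, and we require their averages over bundles of nearby curves to be as regular as Gaussian averages. These constraints are linear. A constrained logistic regression on the fitted curves then gives the *functional linear programming discriminant* (FLPD) rule.

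Earlier transnormal rules estimate each transformation from its own margin (Han et al., 2013; Mai & Zou, 2015; Jiang & Leng, 2016; Cai & Zhang, 2021). Mai et al. (2023) and Zhao (2026) give refined bounds for normal scores and their correlation matrix. The functional minimax results cited above require Gaussian observations. Dey et al. (2023) use the one-class version of (2) for principal components, with pointwise normal scores, and Huang & Ruppert (2023) classify curves by placing a copula on projection scores. We know of no published minimax rate for classification under (2).

Several ideas in the proofs come from elsewhere. Order constraints on latent Gaussian values underlie the rank likelihood of Hoff (2007). Passing from smoothness along transversal curves to joint smoothness is the theme of Journé (1988). We also use the interpolation nodes of Chung & Yao (1977), a second moment bound in the style of Córdoba (1977), and a Ramsey reduction to order-invariant rules as in Moran et al. (1985).

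## 2. Estimation method

We observe independent curves $X_1,\dots,X_{2n}$ from class X and $Y_1,\dots,Y_{2n}$ from class Y. Fix non-integers $0<\gamma<H$ and a constant $B$, and put $\nu=H-\gamma$.

**Assumption 1.** $E\|W\|_H\le B$. If $H>1$, then $\operatorname{Var}W'(t)\ge1/B$ for all $t$.

**Assumption 2.** $|\ell(f)|\le B\|f\|_\gamma$ for all $f$, and $\Delta^2\ge1/B$.

Assumption 2 plays the role of $\ell_1$ sparsity. Its first part holds for any combination of values, or of derivatives of order below $\gamma$, whose coefficients have $\ell_1$ norm at most $B$. We assume neither stationarity nor a lower bound on the eigenvalues of $\Gamma$.

If $p>n^{H\vee(1/H)}$, we first thin the grid regularly so that $p$ is within a factor two of this number. This does not change the order of $k$.

For a vector $w$ indexed by $T$, define $\|w\|_{H,T}$ like $\|\cdot\|_H$, with difference quotients in place of derivatives. This norm is polyhedral. Blending local Lagrange polynomials by a smooth partition of unity, or interpolating linearly if $H<1$, gives a linear interpolation operator $\mathcal I$ with the standard properties

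$$\|f|_T\|_{H,T}\le C\|f\|_H,\qquad \|\mathcal Iw\|_H\le C\|w\|_{H,T},\qquad \|\mathcal I(f|_T)-f\|_\gamma\le Cp^{-\nu}\|f\|_H.\tag{3}$$

We identify $w$ with $\mathcal Iw$.

Given a curve $Z$, put $X_0=Z$ and use $X_1,\dots,X_n$ as a reference sample. For $0\le i\le n$, define ranks, normal scores and depths by

$$n_i(t)=\#\{1\le j\le n:X_j(t)\le X_i(t)\},\quad z_i(t)=\Phi^{-1}\Big(\frac{n_i(t)+1}{n+2}\Big),\quad d_i(t)=1+\min\{n_i(t),n-n_i(t)\}.$$

Call grid times $a<a'$ *close* if $u=(a'-a)^{H\wedge1}\le L^{-2}$. Let $\lambda_n=L^{K_1}$ for a sufficiently large constant $K_1$. We look for vectors $w_0,\dots,w_n$ with

$$\|w_i\|_{H,T}\le\lambda_n,\qquad |w_i(t)-z_i(t)|\le\lambda_nd_i(t)^{-1/2}\quad(t\in T).\tag{4}$$

*If $H<1$*, we also require, for all close pairs,

$$|(w_0-z_0)(a')-(w_0-z_0)(a)|\le\lambda_n\big\{(u/d_0(a))^{1/2}+1/d_0(a)\big\},\tag{5}$$

and we set $\hat V_Z=w_0$.

*If $H>1$*, we require instead that

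$$w_i(t)\le w_j(t)\quad\text{whenever }X_i(t)\le X_j(t),\ t\in T,\tag{6}$$

together with the following bundle constraints. For a close pair, a *bundle* is a set $S=\{1\le i\le n:X_i(a)\in U,\ X_i(a')\in U'\}$, where $U$ and $U'$ are intervals. Let $\hat v_i$ be $\{z_i(a')-z_i(a)\}/u$ truncated to $[-L,L]$. For each close pair we introduce two further unknown vectors $A,A'$, with $\|A\|_{H,T},\|A'\|_{H,T}\le\lambda_n$, and require for all its bundles that

$$\Big\|\sum_{i\in S}\{w_i-z_i(a)A-\hat v_iA'\}\Big\|_{H,T}\le\lambda_n\Big[|S|^{1/2}+\sum_{i\in S}\{u\,d_i(a)\}^{-1/2}\Big].\tag{7}$$

Here $A$ and $A'$ stand for the unknown regression of a curve on its level and slope. We set $\hat V_Z=w_0/\hat\sigma$, where $\hat\sigma=(n^{-1}\sum_{i=1}^nw_i^2)^{1/2}$.

In both cases this is a linear feasibility problem of size polynomial in $n$. It depends only on ranks, and any fixed rule for selecting a solution may be used. We put $\hat V_Z=0$ if it is infeasible, or if $H>1$ and $\min\hat\sigma<1/2$. Thus $\|\hat V_Z\|_H\le L^C$ always.

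Accuracy depends on how many reference curves are nearby. At height $x$, put

$$N(x)=1\vee n\phi(x),\qquad \delta_*(x)=\max\big\{p^{-1},\,N(x)^{-1/(H\wedge1)},\,(N(x)p)^{-1/(H+1)}\big\},$$

$$\rho(x)=N(x)^{-1/2}+\delta_*(x)^\nu .$$

Constants below depend only on $H,\gamma,B,K_1$, and $n$ is taken larger than such a constant. All proofs are in the supplementary material that follows the references.

**Proposition 1.** *Under Assumption 1, let $V$ be any fixed curve with $\|V\|_H\le L$, and let $Z(t)=h_t^{-1}(V(t))$. With probability at least $1-e^{-cL^2}$,*

$$\|\hat V_Z-V\|_\gamma\le L^C\rho(\|V\|_\infty).$$

For the second stage, take a wavelet basis of $[0,1]$ with regularity above $H$ (Cohen et al., 1993). Its coefficient functionals $\theta_\lambda$ can be normalized so that

$$\|f\|_\gamma\asymp\sup_\lambda|\theta_\lambda(f)|,\qquad |\theta_\lambda(f)|\le C2^{-j\nu}\|f\|_H\ \text{ for the }O(2^j)\text{ indices of level }j.\tag{8}$$

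Toss fair coins $y_1,\dots,y_n\in\{0,1\}$, and let $Z_i=X_{n+i}$ if $y_i=0$ and $Z_i=Y_i$ otherwise. Let $\hat f$ minimize $\sum_i\{\log(1+e^{f(Z_i)})-y_if(Z_i)\}$ over

$$f(Z)=\beta_0+\sum_{\lambda:\,2^{j\nu}\le n}\beta_\lambda\theta_\lambda(\hat V_Z),\qquad |\beta_0|+\sum_\lambda|\beta_\lambda|\le L.\tag{9}$$

The FLPD rule assigns $Z$ to class Y when $\hat f(Z)>0$. For any rule, let $R_n$ be its misclassification probability, averaged over the training data.

**Theorem 1.** *Under Assumptions 1 and 2, the FLPD rule satisfies $R_n-R\le L^C\Psi_{n,p}$ for every $h$ and $p$. If $h$ is known, the second stage applied to the interpolated latent curves, set to zero when their $\|\cdot\|_H$ norm exceeds $L^2$, satisfies $R_n-R\le L^C(n^{-\alpha}+p^{-2\nu})$.*

## 3. A matching lower bound

Let $\mathcal E_{n,p}=\inf\sup(R_n-R)$. The infimum is over all rules, possibly randomized and not necessarily based on ranks. The supremum is over all $(h,\mu,\Gamma)$ satisfying Assumptions 1 and 2. Let $\mathcal E^\circ_{n,p}$ be the same quantity when $h$ is known.

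**Theorem 2.** *If $B$ exceeds a constant depending on $H$ and $\gamma$, then*

$$cL^{-2}\Psi_{n,p}\le\mathcal E_{n,p}\le L^C\Psi_{n,p},$$

$$cL^{-2}(n^{-\alpha}+p^{-2\nu})\le\mathcal E^\circ_{n,p}\le L^C(n^{-\alpha}+p^{-2\nu}).$$

The three terms in $k$ correspond to three ways in which a bump of width $\delta$ and height $\delta^H$ can go unnoticed. It may fall between grid points. No training curve may come near it, which is likely when $n(\delta+\delta^H)$ is small. Or training curves may cross it without any comparison at a grid time being changed, which is likely when $np\delta^{H+1}$ is small.

Comparing exponents gives the following.

**Corollary 1.** *In Theorem 2, let $H>1$ and $p\asymp n^b$ with $b>0$. Then $\mathcal E^\circ_{n,p}=n^{-\alpha+o(1)}$ if and only if $b\ge\alpha/(2\nu)$, whereas $\mathcal E_{n,p}=n^{-\alpha+o(1)}$ if and only if*

$$\nu\ge\frac{\sqrt5-1}{4}\qquad\text{and}\qquad b\ge\max\Big\{\frac{\alpha}{2\nu},\ \frac{(H+1)\alpha}{2\nu}-1\Big\}.$$

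Below the threshold for $\nu$, no grid restores the Gaussian rate $n^{-\alpha}$. Above it, a sufficiently fine grid does.

For example, take $H=3.5$ and $\gamma=2.5$, so that $\ell$ may involve second derivatives. With known transformations, $n^{3/8}$ grid points give the rate $n^{-3/4}$. With unknown transformations the same grid gives only $n^{-11/18}$. To recover $n^{-3/4}$, a grid of $n^{11/16}$ points is necessary and sufficient, up to logarithms.

## 4. Discussion

Under Assumptions 1 and 2, unknown margins affect the minimax rate only by replacing the grid resolution $p$ with the resolution $k$ in (1).

The results concern rates. The powers of $\log n$ are not optimized, the linear program is large, and we have not studied its numerical behaviour. The rule uses $H$ and $\gamma$, and the analysis does not cover measurement error. Proposition 1 places no distributional condition on the new curve, so it may also be useful for quadratic and multi-class rules.

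## Supplementary material: proofs

### S1. Preliminaries

We write $a\prec b$, or $b\succ a$, for $a\le L^Cb$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cL^2}$. Polynomially many such events hold simultaneously w.o.p. Let $q=\lceil H\rceil$ and, if $H>1$, let $\kappa=(H-1)\wedge1$. The latent reference curves are $W_1,\dots,W_n$, and $W_0=V$ is the fixed curve of Proposition 1.

The functions $N,\delta_*,\rho$ change by a factor $1+o(1)$ when $x$ moves by $O(1/L)$. The last two increase with $|x|$, and $\rho\le2$. Moreover,

$$\rho(x)\le C\rho(0)e^{x^2/4},\qquad \rho(x)^2\le C\Psi_{n,p}\,e^{\alpha x^2/2}.\tag{10}$$

Indeed, $\rho$ is comparable to a sum of four terms $p^{-b'}N^{-b}$. An exponent $b$ above $1/2$, or above $\alpha/2$, can be lowered to that value, and $N(x)\ge N(0)e^{-x^2/2}$.

Gaussian concentration gives

$$P(\|W\|_H>x)\le2e^{-cx^2},\qquad P(\|W\|_\infty>B+x)\le e^{-x^2/2}.\tag{11}$$

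Suppose $H>1$. Since the variance of $W$ is constant, $W'(t)$ is independent of $W(t)$. For $|t-t'|\le L^{-2}$, the law of $W(t')$ given $W(t)=x$ has mean $x\{1-O(|t-t'|^2)\}$ and standard deviation of exact order $|t-t'|$. The joint density $\phi_{t,t'}$ of $(W(t),W(t'))$ therefore satisfies

$$\phi_{t,t'}(x,y)\le\frac{C\phi(x)}{|t-t'|},\qquad \phi_{t,t'}(x,y)\ge\frac{c\phi(x)}{|t-t'|}\ \text{ if }|x|\le L,\ |x-y|\le30|t-t'|.\tag{12}$$

Choose a constant $C_0\ge1$ with $E\{W(t)^2;\|W\|_\infty\le C_0\}\ge1/2$ for all $t$, and let $\mathcal C=\{1\le i\le n:\|W_i\|_\infty\le C_0\}$.

**Lemma 1.** *The following hold w.o.p., with exponents that do not depend on $K_1$.*

*(a) $\|W_i\|_H\le L$ for all $i$.*

*(b) For all grid times $a,a'$, each rectangle that has probability $\pi$ under $(W(a),W(a'))$ contains $n\pi+O(L\sqrt{n\pi}+L^2)$ of the reference pairs.*

*(c) For $0\le i\le n$ and $a\in T$, with $N=N(W_i(a))$, we have $N\prec d_i(a)\prec N$ and $|z_i(a)-W_i(a)|\prec N^{-1/2}$. For close pairs,*
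$$|(z_i-W_i)(a')-(z_i-W_i)(a)|\prec(u/N)^{1/2}+1/N.$$

*(d) If $H>1$, then for each close pair there are functions $A_1^0,A_2^0$ with bounded $\|\cdot\|_H$ norm such that, with $v_i=\{W_i(a')-W_i(a)\}/u$, every bundle satisfies*
$$\Big\|\sum_{i\in S}\{W_i-W_i(a)A_1^0-v_iA_2^0\}\Big\|_H\le L|S|^{1/2}.$$

*(e) If $H>1$, then $\sum_{i\in\mathcal C}W_i(t)^2\ge n/4$ for all $t$, and*
$$\Big\|\frac1n\sum_{i=1}^nW_i^2-1\Big\|_\gamma\prec n^{-1/2},\qquad \frac1n\sum_{i=1}^n\rho(\|W_i\|_\infty)\prec\rho(0).$$

*Proof.* Part (a) follows from (11). For (b), apply Bernstein's inequality to rectangles whose endpoints are normal quantiles of order $j/n$. Any rectangle lies between two of these whose probabilities differ by at most $4/n$.

For (c), let $x=W_i(a)$ and $y=W_i(a')$, so that $|x-y|\le Lu\le1/L$. If $N\le L^{10}$, the claims follow from (b) and $|z_i|,|W_i|\le L$.

Otherwise $cN/L\le n\Phi(-|x|)\le CN$. Then (b) gives the claim on $d_i$, and shows that $e_a=\Phi(z_i(a))-\Phi(x)$ is $O(L\sqrt N/n)$. By Taylor's formula,

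$$z_i(a)-x=e_a/\phi(x)+O(L^3/N),$$

and likewise at $a'$. Up to $O(1)$, the quantity $n(e_a-e_{a'})$ is the difference of the centred counts of $\{W(a)\le x,W(a')>y\}$ and $\{W(a)>x,W(a')\le y\}$. Unless $\|W\|_H>L$, either event forces $|W(a)-x|\le2Lu$. So (b) gives $n|e_a-e_{a'}|\prec\sqrt{Nu}+1$. Since $|\phi(x)/\phi(y)-1|\prec u$, part (c) follows.

For (d), regress $W$ on $W(a)$ and $\{W(a')-W(a)\}/u$. The eigenvalues of the covariance matrix of this pair are bounded above and below, so the regression functions have bounded norm. The residual processes are independent of the regressors, and the regressors determine the $O(n^4)$ bundles. Conditionally on them, each sum is distributed as $|S|^{1/2}$ times one residual, and Gaussian concentration applies.

The first claim of (e) follows from Hoeffding's inequality at the times $j/n$, together with (a). The second follows from (8), using Bernstein's inequality for the sub-exponential coefficients with $2^{j\nu}\le n$ and (a) for the others. The third follows from (10), (11) and Hoeffding's inequality. ∎

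### S2. Chains of near contacts

The order constraints give one-sided information when two curves almost touch at a grid time. The next lemma shows that this information propagates in both directions.

**Lemma 2.** *Let $H>1$. There is a constant $K_0$ with the following property. Fix $x_0$ and an interval $J\subset[0,1]$ of length $\tau\in[L^{K_0}\delta_*(x_0),L^{-K_0}]$. Put*

$$\eta=\{N(x_0)\,p\,\delta_*(x_0)\}^{-1}\le\delta_*(x_0)^H,$$

*and write $f\to g$ if $0\le g(t)-f(t)\le\eta$ for some $t\in J\cap T$. Then w.o.p., whenever $W_i$ and $W_j$ each come within $\tau$ of $x_0$ somewhere on $J$, there is a chain $W_i\to\dots\to W_j$ through reference curves with at most $CL$ links.*

*Proof.* The exponents in $\prec$ will not depend on $K_0$. Write $\phi_0=\phi(x_0)$, $N=N(x_0)=n\phi_0$ and $\delta_*=\delta_*(x_0)$. Then

$$N\eta\le1,\qquad p\eta\le1,\qquad \min(N\tau,p\tau)\ge Np\tau\eta=\tau/\delta_*\ge L^{K_0}.$$

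*A hitting bound.* Let $\mathcal V=[x_0-5\tau,x_0+5\tau]$, and call $f$ *flat* if $|f'|\le L^{-2}$ on $J$. For $t\in J$ and $x\in\mathcal V$,

$$P(W\text{ flat}\mid W(t)=x)\ge cL^{-2}.$$

This holds because $W'(t)$ is independent of $W(t)$, while $W'$ varies by at most $CL\tau^\kappa\le L^{-2}/2$ on $J$ with overwhelming conditional probability.

Given sets $U_t\subset\mathcal V$ of Lebesgue measure at most $s$, let $\xi=\#\{t\in J\cap T:W(t)\in U_t\}$. By (12) and $\sum_{t\ne t'}|t-t'|^{-1}\prec p^2\tau$,

$$E\xi^2\prec\phi_0\,p\tau s\,(1+ps).\tag{13}$$

If $\sum_t|U_t|\succ p\tau s$, then $E(\xi;W\text{ flat})\succ\phi_0p\tau s$. The Cauchy-Schwarz inequality gives

$$P(\xi>0,\ W\text{ flat})\succ\phi_0\tau\min(ps,1).\tag{14}$$

*Growth.* Fix $i,j$ and condition on $W_i,W_j$, whose norms we may take to be at most $L$. Split the other reference curves into groups of size $\lfloor n/L^2\rfloor$. Each step below uses a fresh group.

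Start from $S_0=\{i\}$. Let $U_t=[W_i(t),W_i(t)+\eta]$ when $|W_i(t)-x_0|\le2\tau$, which happens at $cp\tau/L$ or more grid times, and let $U_t$ be empty otherwise. Given $S_r$ and its sets $U_t$, let $S_{r+1}$ consist of the flat curves of the next group that have $\xi>0$. Its sets are

$$U_t=\bigcup_{l\in S_{r+1}}[W_l(t),W_l(t)+\eta].$$

During $O(L)$ steps, flatness keeps these curves within $3\tau$ of $x_0$ on all of $J$. By Lemma 1(b) and $N\eta\le1$, no point is covered by more than $CL^2$ of the intervals. We abandon the construction if this fails. Hence (14) applies at each step with $s=|S_r|\eta$.

Conditionally on the past, $|S_{r+1}|$ is therefore binomial with mean $\succ(\tau/\delta_*)\min\{|S_r|,1/(p\eta)\}$. For large $K_0$, w.o.p. the size at least doubles until it reaches $1/(p\eta)$, which takes at most $2L$ steps. At that point (14) shows that the set $\mathcal A$ of flat functions with $\xi>0$ satisfies $P(W\in\mathcal A)\succ\phi_0\tau$.

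Every member of $\mathcal A$ can be reached from $W_i$ and stays within $3\tau$ of $x_0$ on $J$. Reversing the arrows gives a set $\mathcal B$ with the same bounds, from every member of which $W_j$ can be reached.

*Connection.* Let $J_1,J_2$ be the first and last thirds of $J$. For a function $f$, put

$$g_1(f)=\sum_{t\in J_1\cap T}P\{W\in\mathcal A,\ 0\le f(t)-W(t)\le\eta\},$$
$$g_2(f)=\sum_{t\in J_2\cap T}P\{W\in\mathcal B,\ 0\le W(t)-f(t)\le\eta\}.$$

Both are at most $C\bar g$, where $\bar g=\phi_0p\tau\eta$. By Fubini's theorem and the lower bound in (12),

$$Eg_1(W)g_2(W)\ge c(p\tau\eta)^2P(W\in\mathcal A)P(W\in\mathcal B)\,\phi_0/\tau\succ\bar g^2\phi_0\tau.$$

The product vanishes unless $W$ enters $\mathcal V$ during $J$, an event of probability $\prec\phi_0\tau$ by (11). So both $g_1(W)$ and $g_2(W)$ exceed $L^{-C}\bar g$ with probability $\succ\phi_0\tau$. W.o.p. a fresh group contains such a curve $f$.

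By (13) with $s=\eta$ and the Cauchy-Schwarz inequality,

$$P(W\in\mathcal A,\ W\to f)\succ\bar g,\qquad P(W\in\mathcal B,\ f\to W)\succ\bar g.$$

Since $n\bar g\ge L^{K_0}$, two more groups w.o.p. complete the chain. A union bound over $i,j$ finishes the proof. ∎

### S3. Functions that are nearly polynomial along lines

A *line* in a rectangle will mean the graph of an affine function with slope in $[-1,1]$ that runs from the left edge to the right edge inside the rectangle.

**Lemma 3.** *Let $r\ge0$ be an integer and $l\ge1$. Suppose that a function $G$ on $[0,1]\times[-l-1,l+1]$ is within $e$ of a polynomial of degree at most $r$ along each line. Then there is a bivariate polynomial $Q$ of total degree at most $r$ with $|G-Q|\le C_rl^{r+1}e$ on $[0,1]\times[-l,l]$.*

*Proof.* Fix $r+2$ distinct numbers $b\in(0,1)$ and consider the lines $y=bs-b^2/2$. Any two meet at $s=(b+b')/2$, and no three are concurrent. For each crossing point, the product of the equations of the other $r$ lines vanishes at all crossing points except that one. So some $Q_0$ of degree at most $r$ interpolates $G$ at all crossings.

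On each of these lines, $G-Q_0$ is within $e$ of a polynomial of degree at most $r$ and has $r+1$ fixed zeros. It is therefore $O(e)$ there. A horizontal line with $|y|\le c_0$ meets these lines at uniformly separated points of $(0,1)$, so $G-Q_0=O(e)$ on $[0,1]\times[-c_0,c_0]$.

Translate this construction vertically in steps of $c_0$. Consecutive polynomials differ by $O(e)$ on a rectangle of fixed size, and hence by $O(l^re)$ on the whole domain. Summing $O(l)$ such differences shows that $Q=Q_0$ works. ∎

### S4. Proof of Proposition 1

Since $\|\hat V_Z\|_H\prec1$, we may assume that $\rho(0)\le L^{-C}$ for a large $C$. In particular $p\ge L^3$. We work on the event of Lemma 1.

**The case $H<1$.** The true curves are feasible by Lemma 1(a, c). Let $N=N(\|V\|_\infty)$. On the grid, $|w_0-V|\prec N^{-1/2}$. Over a close pair, (4), (5) and Lemma 1(c) bound the increment of $w_0-V$ by

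$$L^C\min\{u,(u/N)^{1/2}\}\le L^C(N^{-1/2}+N^{-\nu/H})\,u^{\gamma/H}.$$

For other pairs the uniform bound suffices. Linear interpolation preserves the $\gamma$-Hölder bound up to a constant, and (3) gives the result.

**The case $H>1$.** Assume also the conclusion of Lemma 2 for all eligible $x_0\in n^{-2}\mathbb Z$ and all eligible $J$ with endpoints in $n^{-2}\mathbb Z$. The rest of the argument is deterministic.

Lemma 1(c) and truncation give $|\hat v_i-v_i|\prec\{uN(W_i(a))\}^{-1/2}$. With Lemma 1(d), this shows that the true curves are feasible when $K_1$ is large. Take any feasible solution, and define

$$\sigma=\frac{\sum_{i\in\mathcal C}w_iW_i}{\sum_{i\in\mathcal C}W_i^2},\qquad D_i=w_i-\sigma W_i.$$

We have $|w_i(t)-W_i(t)|\prec\rho(W_i(t))$ on the grid. The bound extends to all $t$ by comparison with the Lagrange polynomial at the $q$ nearest nodes, because $p^{-H}\le\rho$. Hence $\|\sigma\|_H\prec1$, $|\sigma-1|\prec\rho(0)$, and

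$$\|D_i\|_H\prec1,\qquad |D_i(t)|\prec\rho(W_i(t)),\qquad \sum_{i\in\mathcal C}D_iW_i\equiv0.\tag{15}$$

By (6), at any grid time and for any $\eta>0$,

$$0\le W_j(t)-W_i(t)\le\eta\quad\Longrightarrow\quad D_i(t)-D_j(t)\le2\eta.\tag{16}$$

For a close pair put $A_1=A-\sigma A_1^0$ and $A_2=A'-\sigma A_2^0$. Let $\bar D,\bar x,\bar v$ be the averages of $D_i,W_i(a),v_i$ over a nonempty bundle $S$. By (7) and Lemma 1(c, d),

$$\|\bar D-\bar xA_1-\bar vA_2\|_H\prec|S|^{-1/2}+\max_{i\in S}\{uN(W_i(a))\}^{-1/2}.\tag{17}$$

Let $M$ be the smallest number such that $\|D_i\|_{\gamma,I_0}\le M\rho(W_i(t))$ for all $0\le i\le n$, all intervals $I_0\subset[0,1]$ of length $L^{-2}$, and all $t\in I_0$. It is finite. We bound it by a power of $L$ by proving an inequality of the form $M\le M/2+L^C$.

Let $\epsilon=L^{-K}$, where $K$ is large, and let $K'$ be much larger than $K$. In Steps 1 to 5 the exponents in $\prec$ do not depend on $K$ or $K'$. We may assume that $M\ge\epsilon^{-2}$.

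Fix $I=[t_0,t_0+\delta]$ with $L^{K'}\delta_*(0)\le\delta\le L^{-K'}$, and let $a,a'$ be its first and last grid points. Write $[f]_r$ for the uniform distance on $I$ from $f$ to the polynomials of degree below $r$. Call a height $x_0$ *admissible* if $\delta\ge L^{K'-1}\delta_*(x_0)$. All $|x_0|\le C_0$ are admissible.

For an admissible $x_0$ and $l\le L^3$, put

$$m=M\rho(x_0),\qquad \mathcal F_l=\{i:|W_i(t_0)-x_0|\le l\delta\},\qquad \Omega_l=I\times[x_0-l\delta,x_0+l\delta].$$

For a line $g$ in $\Omega_{L^3}$, let $S(g)$ be the bundle of reference curves within $\epsilon\delta$ of $g$ at both $a$ and $a'$. By (12) and Lemma 1(b),

$$|S(g)|\ge cN(x_0)\epsilon^2\delta.\tag{18}$$

Each curve is within $L\delta^{1+\kappa}$ of its chord, so all members of $S(g)$ stay within $2\epsilon\delta$ of $g$ on $I$.

*Step 1: nearby curves have nearly equal errors.* Let $P$ be a polynomial of degree below $q$ in $(t-t_0,x-x_0)$, with coefficients bounded by some $m'\ge m$. Put $G_i=D_i-P(\cdot,W_i)$. For $i\in\mathcal F_{L^3}$,

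$$\|P(\cdot,W_i)\|_{H,I}\prec m',\qquad \|G_i\|_{\gamma,I}\prec m'.\tag{19}$$

Suppose that each $G_i$ with $i\in\mathcal F_l$ varies by at most $\omega$ on subintervals of $I$ of length $\epsilon\delta$, where $\omega\ge\epsilon m'\delta^\gamma$. We claim that there is a function $G$ on $\Omega_{l-2L}$ with

$$|G_i(t)-G(t,x)|\prec\omega\quad\text{whenever }|W_i(t)-x|\le2\epsilon\delta.\tag{20}$$

By (18), at least one such curve exists for each $(t,x)$. Given two, say $i$ and $j$, apply Lemma 2 at a height within $n^{-2}$ of $x$. Use an interval $J\subset I$ within $n^{-2}$ of $t$, with length between $3\epsilon\delta$ and $4\epsilon\delta$.

The curves of the chain stay within $CL^2\epsilon\delta$ of $x$ on $J$, so they belong to $\mathcal F_l$. By (16), the residual drops by at most $L^C(1+m')\eta$ across a link. This is $\prec\omega$, because

$$\eta\le C\delta_*(x_0)^H\le\epsilon\rho(x_0)\delta^\gamma,\qquad \rho(x_0)\le\min(2,m').$$

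Between links the residual changes by $O(\omega)$. Thus $G_i(t)-G_j(t)\prec\omega$. Exchanging $i$ and $j$ proves the claim, with $G(t,x)$ defined as any one of these values.

*Step 2: one polynomial approximates all errors in the box.* Let $0\le r<\gamma$ be an integer and $e=m'\delta^{(r+1)\wedge\gamma}$. Suppose that $|G_i|\le b$ on $I$ for $i\in\mathcal F_l$, where $b\ge e$.

By (19) and Taylor's formula, $[G_i]_{r+1}\prec e$. Markov's inequality for polynomials then allows $\omega=L^C(\epsilon b+e)$ in Step 1. Every line is followed by a curve, so Lemma 3 applies to $G$ after rescaling by $\delta$. It gives a polynomial $Q$ of degree at most $r$ such that, for a fixed $\Lambda=L^C$,

$$|G_i-Q(\cdot,W_i)|\le\Lambda(\epsilon b+e)\quad(i\in\mathcal F_{l-4L}).$$

Since $|Q|\prec b$ on $\Omega_1$, we may also take its coefficients to be at most $\Lambda b\delta^{-r}$. Choose $K$ so that $\Lambda\epsilon\le1/4$. Replacing $P$ by $P+Q$ then halves $b$, as long as $b\ge4\Lambda e$.

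We iterate in phases $r=0,\dots,\lfloor\gamma\rfloor$. Phase $r$ starts with coefficients at most $m_r$ and $b=m_r\delta^r$. Initially $P=0$, $m_0=2m$ and $l=L^3$.

During phase $r$ the additions to the coefficients sum to at most $2\Lambda m_r$, so $m'=3\Lambda m_r$ is valid throughout. After $O(L)$ halvings we reach $b\le m_{r+1}\delta^{(r+1)\wedge\gamma}$, where $m_{r+1}=12\Lambda^2m_r$. In total $l$ decreases by $O(L^2)$.

We end with a polynomial $P$ whose coefficients are $\prec m$ and for which

$$|G_i|\prec m\delta^\gamma\quad\text{on }I,\qquad i\in\mathcal F_{L^3/2}.$$

Put $e_0=\epsilon^{\gamma\wedge1}m\delta^\gamma$. Step 1 now applies with $\omega=L^Ce_0$. For $\gamma<1$ this is immediate from (19). For $\gamma>1$, interpolating between (19) and the last display gives $|G_i'|\prec m\delta^{\gamma-1}$. We obtain a function $G$ on $\Omega_{L^2}$ with $|G|\prec m\delta^\gamma$, satisfying (20) with error $\prec e_0$.

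*Step 3: averaging over bundles.* Since $\delta\ge1/N(x_0)$, we have $\{N(x_0)\delta\}^{-1/2}\delta^\nu\le\rho(x_0)$, as one sees by treating $\nu\ge1/2$ and $\nu<1/2$ separately. For a line $g$ in $\Omega_{L^2}$ with slope $v$, (17) and (18) therefore give

$$[\bar D-\bar xA_1-\bar vA_2]_q\prec\epsilon^{-1}\rho(x_0)\delta^\gamma\le e_0,\qquad \bar x=x_0+O(\epsilon),\quad \bar v=v+O(\epsilon).\tag{21}$$

The functions $A_1,A_2$ depend on $I$ but not on $x_0$. Apply (21) with $(x_0,v)=(1,0)$ and $(0,1)$, where $[\bar D]_q\prec M\rho(0)\delta^\gamma$. Solving the two relations shows that $[A_1]_q,[A_2]_q\prec M\rho(0)\delta^\gamma$. After subtracting polynomials, we may assume that $|A_1|,|A_2|\prec M\rho(0)\delta^\gamma$ on $I$.

Return to a general admissible $x_0$, and let $G^*(t,x)=G(t,x)-x_0A_1(t)$. We have $[P(\cdot,W_i)]_q\prec m\delta^H\le e_0$. So (20) and (21) give, for every line,

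$$[G^*(\cdot,g)-vA_2]_q\prec e_0.\tag{22}$$

Let $\nabla_0$ and $\nabla_1$ be the forward differences with increments $(s,0)$ and $(s,s)$. By (22), both $\nabla_0^qG^*$ and $\nabla_1^qG^*-\nabla_0^qA_2$ are $\prec e_0$ in absolute value. The two operators commute. Computing $\nabla_0^q\nabla_1^qG^*(t,x_0)$ in both orders shows that

$$|\nabla_0^{2q}A_2(t)|\prec e_0\quad\text{whenever }[t,t+2qs]\subset I.$$

Whitney's inequality bounds $[f]_r$ by a constant times the largest $r$th difference of $f$ in $I$ (DeVore & Lorentz, 1993). Hence $[A_2]_{2q}\prec e_0$.

Lemma 3 now gives a polynomial $Q$ of degree below $2q$ with $|G^*-Q|\prec e_0$ on $\Omega_{2L}$. On that box $|Q|\prec m\delta^\gamma$, and so $|\partial_xQ|\prec m\delta^{\gamma-1}$. If $W_i(t_0)=x_0$, replacing $W_i$ by its tangent gives $[Q(\cdot,W_i)]_{2q}\prec m\delta^{\gamma+\kappa}\le e_0$.

Writing $x_i=W_i(t_0)$, we conclude that

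$$[D_i-x_iA_1]_{2q}\prec\epsilon^{\gamma\wedge1}M\rho(x_i)\delta^\gamma\quad\text{whenever }x_i\text{ is admissible}.\tag{23}$$

*Step 4: removing $A_1$.* By (15), $\sum_{\mathcal C}x_iD_i=-\sum_{\mathcal C}(W_i-x_i)D_i$. For $i\in\mathcal C$, multiplying Taylor expansions gives

$$[(W_i-x_i)D_i]_{2q}\prec M\rho(0)(\delta^{\gamma+1}+\delta^H)\le\epsilon M\rho(0)\delta^\gamma.$$

Multiply the functions in (23) by $x_i$, sum over $\mathcal C$, and use $\sum_{\mathcal C}x_i^2\ge n/4$. This yields $[A_1]_{2q}\prec\epsilon^{\gamma\wedge1}M\rho(0)\delta^\gamma$. Consequently,

$$[D_i]_{2q}\prec\epsilon^{\gamma\wedge1}M\rho(x_i)\delta^\gamma\quad\text{if }L^{K'}\delta_*(x_i)\le\delta\le L^{-K'}.\tag{24}$$

*Step 5: bounding $M$.* If $\delta<L^{K'}\delta_*(x_i)$, then (15) gives $[D_i]_{2q}\prec\delta^H\le L^{K'\nu}\rho(x_i)\delta^\gamma$. If $L^{-K'}<\delta\le L^{-2}$, it gives $[D_i]_{2q}\prec\rho(x_i)\le L^{K'\gamma}\rho(x_i)\delta^\gamma$.

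For non-integer $\gamma<2q$ and $|I_0|\le1$, the description of Hölder spaces by moduli of smoothness (DeVore & Lorentz, 1993, Chapter 2) gives

$$\|f\|_{\gamma,I_0}\le C\Big\{|I_0|^{-\gamma}\sup_{I_0}|f|+\sup_{I\subset I_0}|I|^{-\gamma}[f]_{2q}\Big\},$$

where $[f]_{2q}$ is computed on $I$. Together with (24), this yields

$$M\le L^C\epsilon^{\gamma\wedge1}M+L^{C+K'H}.$$

For large $K$ the first term is at most $M/2$. So $M$ is bounded by a power of $L$, and $\|D_i\|_\gamma\prec\rho(\|W_i\|_\infty)$ for all $i$.

*Step 6: the scale.* We have

$$\hat\sigma^2-\sigma^2=\sigma^2\Big(\frac1n\sum_{i=1}^nW_i^2-1\Big)+\frac1n\sum_{i=1}^nD_i(w_i+\sigma W_i).$$

By Lemma 1(e), its $\|\cdot\|_\gamma$ norm is $\prec\rho(0)$. In particular $\hat\sigma\ge1/2$. The proposition follows from

$$\hat V_Z-V=\frac{D_0}{\hat\sigma}+\frac{(\sigma^2-\hat\sigma^2)V}{\hat\sigma(\sigma+\hat\sigma)}.\qquad∎$$

### S5. Proof of Theorem 1

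We use two standard results. Covering numbers are taken in $L_2(Q)$, uniformly over probability measures $Q$.

(i) If a class bounded by one has covering numbers at most $Cs^{-v}$ at radius $s\le1$, then its convex hull has log covering numbers at most $C's^{-2v/(v+2)}$ (van der Vaart & Wellner, 1996, Theorem 2.6.9).

(ii) Let $\Lambda\ge1$. Suppose that a class $\mathcal G$ satisfies $|g|\le\Lambda$ and $Pg^2\le\Lambda Pg$, and has log covering numbers at most $\Lambda s^{-w}$ with $0<w<2$. Then
$$E\sup_{g\in\mathcal G}(Pg-2P_ng)_+\le C\Lambda^Cn^{-2/(2+w)}.$$
This is Theorem 3.3 of Bartlett et al. (2005), combined with the entropy bound for local Rademacher averages in Koltchinskii (2011, Chapter 3).

*Estimation of the class probability.* Write $\pi(x)=1/(1+e^{-x})$ and $\Psi=\Psi_{n,p}$. The wavelet series of a function with finite $\|\cdot\|_H$ norm converges in $\|\cdot\|_\gamma$. By (8), $\ell$ acts on such functions as $\sum\beta_\lambda\theta_\lambda$, with $\sum|\beta_\lambda|\le CB$. Let $f_0$ be the member of (9) with these coefficients and intercept $-\Delta^2/2$. Then

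$$|f_0-f^*|\le C\|\hat V_Z-V\|_\gamma+C\|V\|_H/n.$$

Proposition 1, (10) and (11) give $E(f_0-f^*)^2\prec\Psi$, since $\alpha<1$.

Condition on the reference sample. At a negligible cost we may also condition each second-stage curve on $\|V\|_H\le L$. This leaves $P(y=1\mid V)=\pi(f^*)$ unchanged.

Let $g_f$ be the logistic loss of $f$ minus that of $f^*$. Then $|g_f|\le\Lambda=L^C$ and $Pe^{-g_f}=1$. The inequality $e^{-g}-1+g\ge g^2/(2+\Lambda)$ for $|g|\le\Lambda$ gives $Pg_f^2\le(2+\Lambda)Pg_f$.

By (8), the features in (9) and their negatives have covering numbers at most $(L^C/s)^{1/\nu}$. The loss is Lipschitz, so (i) shows that (ii) applies with $w=2/(2\nu+1)$. For this value $2/(2+w)=\alpha$.

Since $P_ng_{\hat f}\le P_ng_{f_0}$ and $Pg_{f_0}\le P(f_0-f^*)^2/8$, we obtain $EPg_{\hat f}\prec\Psi$. Pinsker's inequality gives

$$E\{\pi(\hat f)-\pi(f^*)\}^2\prec\Psi.\tag{25}$$

*Passage to the misclassification risk.* Let $\tilde f$ be the fitted affine functional evaluated at $V$ instead of $\hat V_Z$. By Proposition 1, w.o.p.

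$$|\hat f-\tilde f|\le L^C\rho(\|V\|_\infty).$$

So (25) also holds for $\tilde f$.

Write $V=V^\perp+\ell(V)\mu/\Delta^2$. The process $V^\perp$ is centred Gaussian with variance at most one and $E\|V^\perp\|_\infty\le C$. It is independent of $f^*$ and the label. Given the training data, $\tilde f-f^*=\chi f^*+\Upsilon$, where $\chi$ is a constant and $\Upsilon$ is a Gaussian affine function of $V^\perp$. Put $s^2=\chi^2+E(\Upsilon^2\mid\text{data})$.

The density of $f^*$ is bounded above, and is bounded below on $[-1,1]$. On that interval $|\pi(x+x')-\pi(x)|\ge c\min(1,|x'|)$. Therefore

$$\min(1,s^2)\le C\,E[\{\pi(\tilde f)-\pi(f^*)\}^2\mid\text{data}],$$

and $E\min(1,s^2)\prec\Psi$.

The excess risk is the expectation of $|2\pi(f^*)-1|\le\min(1,|f^*|)$ over the event that $\hat f$ and $f^*$ lead to different decisions. Training samples with $s>1/2$ contribute $\prec\Psi$. If $s\le1/2$, then outside a negligible event a different decision implies

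$$|f^*|\le2|\Upsilon|+2L^C\rho(\|V\|_\infty).\tag{26}$$

The probability that (26) holds with $|f^*|>1$ is $\prec s^2+\Psi$, by Markov's inequality, (10) and (11).

When $|f^*|\le1$, the right side of (26) is at most $\Xi=2|\Upsilon|+2L^C\rho(\|V^\perp\|_\infty+C)$, which is independent of $f^*$. This part contributes at most $CE(\Xi^2\mid\text{data})\prec s^2+\Psi$. Averaging over the training data proves the first assertion.

For known $h$, the same proof applies with $\rho$ replaced by $p^{-\nu}$, using (3) in place of Proposition 1. ∎

### S6. Proof of Theorem 2

The upper bounds are Theorem 1. For the lower bounds we first reduce to the ranks of all $4n+1$ curves at each grid time.

**Lemma 4.** *Fix $n,p,\mu,\Gamma$. For any rule, the supremum of its risk over $h$ is at least the smallest risk of a randomized rule based on ranks.*

*Proof.* Fix $\varepsilon>0$. Let $\varphi(x)$ be the probability that the rule chooses Y on the data array $x$. For an integer array $x$, put $\bar\varphi(x)=E\varphi(x+U)$, where the entries of $U$ are independent and uniform on $[0,1/2]$.

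Cut any set of $(4n+1)(p+1)$ positive integers, in increasing order, into one block for each grid time. Each rank array then arranges these integers into an array $x$. Colour the set by the list of the values $\lfloor\bar\varphi(x)/\varepsilon\rfloor$ over all rank arrays. By Ramsey's theorem, there is an infinite set $\mathcal N$ all of whose subsets of this size have the same colour.

Choose finitely many disjoint closed intervals such that, with probability at least $1-\varepsilon$, the latent values at each grid time fall in distinct intervals. Assign increasing elements $x\in\mathcal N$ to the pairs (time, interval), in lexicographic order. Let $h_t^{-1}$ be an increasing diffeomorphism that maps each interval into $[x+U,x+U+\varepsilon']$, with an independent uniform $U$ for each pair.

Given latent values in distinct intervals, the data are within $\varepsilon$ in total variation of an array $x+U$, provided that $\varepsilon'$ is small enough. So the decision probability, averaged over $h$, is within $2\varepsilon$ of a function of the ranks. Some realization of $h$ has risk at least the average. Let $\varepsilon\to0$. ∎

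*A family of models.* Let $\psi$ be smooth and supported in $(-1,1)$, with $0\le\psi\le\psi(0)=1$. For small $\delta$, take $m\le n$ points $t_j\in[1/4,1/2]$ that are at least $(q+2)\delta$ apart. Put $\psi_j(t)=\psi((t-t_j)/\delta)$ and $\zeta=\delta^H/L$. With independent standard normal coefficients, define

$$W(t)=\Big\{1-\zeta^2\sum_j\psi_j(t)^2\Big\}^{1/2}(\xi_0\cos t+\xi_0'\sin t)+\zeta\sum_{j=1}^m\xi_j\psi_j(t).$$

This process has unit variance, $E\|W\|_H\le C$ and $\operatorname{Var}W'(t)\ge1/2$.

The variables $\xi_0,\xi_0'$ are fixed linear combinations of $W(0)$ and $W(1)$. The $q$th difference of $W$ at $t_j$, with step $\delta$, equals $(-1)^q\zeta\xi_j$ plus multiples of $\xi_0,\xi_0'$ with coefficients $O(\delta^q+\zeta^2)$. Hence $\xi_j=\ell_j(W)$ for a functional with $|\ell_j(f)|\le CL\delta^{-\nu}\|f\|_\gamma$.

For $\omega\in\{-1,1\}^m$, let

$$\ell_\omega(W)=\xi_0+\vartheta\sum_j\omega_j\xi_j,\qquad \vartheta=\frac{\delta^\nu}{mL}.$$

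Then $\Delta^2\in[1,2]$, and both assumptions hold for large $B$. In class Y, the mean of $\xi_0$ is $1$ and the mean of $\xi_j$ is $\vartheta\omega_j$. The law $P_X$ of class X does not depend on $\omega$.

*The term $n^{-\alpha}$.* Let $h$ be the identity, $\delta=n^{-1/(2\nu+2)}$ and $m\asymp1/\delta$. Then $\vartheta^2\asymp1/(nL^2)$. By the Varshamov-Gilbert bound, there are $e^{cm}$ sign vectors with pairwise Hamming distance at least $m/8$. The Kullback-Leibler divergences between the corresponding training samples are $O(nm\vartheta^2)=o(m)$.

The Bayes rules for two of these vectors disagree when $\xi_0$ lies in an interval near $1/2$ of length $\vartheta|\sum_j(\omega_j-\omega_j')\xi_j|$. This has $P_X$-probability at least $c\vartheta\sqrt m$.

Since $f^*$ has a bounded density, a rule that disagrees with the Bayes rule with $P_X$-probability $d$ has excess risk at least $cd^2$. Fano's lemma (Tsybakov, 2009, Chapter 2) therefore gives the lower bound $cm\vartheta^2\asymp L^{-2}n^{-\alpha}$, for known and for unknown $h$.

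*The term $k^{-2\nu}$.* Take $m=1$, $\omega=1$ and $\delta=c_1/k$, with $c_1$ small. Consider the event that the coefficients of the new curve satisfy

$$|\xi_0-\Delta^2/2|\le\vartheta/2,\qquad |\xi_0'|\le1,\qquad 1\le|\xi_1|\le2.$$

It has $P_X$-probability at least $c\vartheta$, and $|f^*|\ge\vartheta/2$ on it. The reflection $\xi_1\mapsto-\xi_1$ preserves both $P_X$ and the event, and it reverses the Bayes decision.

Suppose that, for each such curve, the reflection leaves the input of the rule unchanged with probability at least $1/2$. Then the rule disagrees with the Bayes rule on at least a quarter of the event. Its excess risk is then at least $c\vartheta^2\asymp L^{-2}k^{-2\nu}$.

If $k=p$, choose $t_1$ so that the support of $\psi_1$ contains no grid point. The observations are then unchanged. Taking $\delta=c_1/p$ in this way also proves the bound $cL^{-2}p^{-2\nu}$ for known $h$.

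If $k<p$, Lemma 4 lets us consider rank rules only. The reflection changes the ranks only if some training curve is within $4\zeta$ of the new curve at a grid time in $[t_1-\delta,t_1+\delta]$. There are two cases.

- If $k=(np)^{1/(H+1)}$, a union bound over curves and grid times gives probability at most $Cn(p/k)\zeta=O(1/L)$.
- If $k=n^{1/(H\wedge1)}$, such a training curve, with coefficient vector $\boldsymbol\xi$, must be within $C(\delta+\zeta)(1+|\boldsymbol\xi|)$ of the new curve at $t_1$. Its value at $t_1$ is the component of $\boldsymbol\xi$ along a unit vector. Conditioning on the two orthogonal components shows that this event has probability $O(\delta+\zeta)$. The total is at most $Cn(\delta+\zeta)\le Cc_1+o(1)$.

In both cases the probability is below $1/2$ for small $c_1$ and large $n$. This completes the proof. ∎
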